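\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gain}{gain}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\An}{\mathcal{A}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

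\begin{document}

\title[Stochastic probing on arbitrary graphs]{Stochastic probing on arbitrary graphs: reweighted colorings and lower bounds for linear trace estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic probing estimates $\trace(f(A))$, for sparse symmetric $A\in\R^{n\times n}$, from one quadratic form per color of a graph coloring. We ask which coloring should be used on a given graph, and whether other probing vectors could do better. We introduce a graph invariant that bounds, from both sides, the worst-case root mean square error over all matrices with the given graph and $\|A\|_2\le1$. The upper bound is attained by an efficiently computable coloring with $\O(N\log N)$ colors, built from reweighted graph metrics. The lower bound holds for all randomized linear estimators whose vectors do not depend on the entries of $A$. For functions with smoothness of order $\alpha\ge1$ and patterns made of dense blocks of size at least $\log N$, the two bounds agree up to powers of $\log N$ in the error and in the number of vectors. Without block structure they agree, on every graph, up to such factors and half an order of smoothness or, for analytic functions, a constant factor in the exponential approximation rate. As a consequence, Lipschitz functions on planar graphs of arbitrary degree admit the error $\O(\sqrt n\,\log^2N/N)$, which is sharp for linear estimators on this class of graphs up to logarithms. On expanders, and for finite smoothness, no linear estimator improves on the Monte Carlo rate by more than a power of $\log N$.
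\end{abstract}

\maketitle

\section{Introduction}

Log-determinants, entropies and many indices of networks are spectral sums
\[
\trace(f(A))=\sum_{i=1}^n[f(A)]_{ii}
\]
of a large, sparse, symmetric matrix $A$. They are usually estimated from a small number of quadratic forms with $f(A)$. With $N$ random sign vectors one obtains Hutchinson's estimator~\cite{Hutchinson}, whose error is of order $\sqrt{n/N}$ for bounded $f$. Probing methods~\cite{FSS,SLO,TangSaad} use vectors supported on the classes of a distance-$d$ coloring of the graph of $A$. Stochastic probing~\cite{ASE} puts random signs on these supports. Frommer, Rinelli and Schweitzer~\cite{FRS} analyzed it and obtained errors that grow like $\sqrt n$ and decay with $d$. Their a priori bounds cover banded matrices, lattices, and functions $f(A)$ whose distant entries have constant sign. They close by suggesting better ways of computing colorings from the structure of the graph.

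These results treat the coloring as given. They do not say what accuracy a fixed number of vectors can achieve on a given graph, or whether colorings are the right way to achieve it. It is also unclear whether the graph distance is the right metric. A single node adjacent to all others forces a distance-$2$ coloring to have $n$ colors, although it changes $A$ only by a matrix of rank two.

In this paper we address these questions for every graph, in the worst case over the entries of $A$. The answer is expressed by the \emph{crowding number} $\Lambda(d,N)$, which measures how much the graph has to be stretched until its balls of radius $d$ contain at most $N$ nodes. For $\|A\|_2\le1$ and functions with smoothness of order $\alpha\ge1$, the relevant quantity is
\begin{equation}\label{eq:law}
\frac1{\sqrt N}\,\max_{d\ge1}\,\frac{\sqrt{\Lambda(d,N)}}{d^{\alpha}} .
\end{equation}
We construct a coloring with $\O(N\log N)$ colors, independent of $f$ and $\alpha$, for which stochastic probing attains~\eqref{eq:law} up to a power of $\log N$ (Theorem~\ref{thm:upper}). No assumption on signs, degrees or growth of balls is needed.

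Conversely, consider any linear estimator whose vectors are drawn without looking at the entries of $A$. If the pattern consists of dense blocks of size at least $\log N$ and the estimator uses at most $cN/\log N$ bilinear forms, then its error is at least a constant times~\eqref{eq:law}. For an arbitrary pattern and $cN$ forms, the same lower bound holds with $\alpha+\frac12$ in place of $\alpha$. For analytic functions, the bounds match on every graph up to a constant factor in the exponential approximation rate and a logarithm in the number of forms (Theorem~\ref{thm:optimal}). We do not know whether the half order can be removed without block structure. The lower bounds do not cover adaptive methods such as Hutch++~\cite{Hutchpp}.

Among earlier work, \cite{FRS,FSS} is the closest. Improved colorings have been developed mainly for lattices~\cite{Papace,SLO,Wang}. The recent method of~\cite{RSV} combines exact traces of low-degree polynomials with a stochastic correction, and it also relies on slow growth of balls. Optimal linear trace estimators for unstructured matrices were determined in~\cite{WWZ}. Nearly matching bounds for prescribed sparsity patterns are known for the different task of approximating a matrix on its pattern~\cite{Amsel,MuscoRamesh}. We are not aware of previous lower bounds for estimating $\trace(f(A))$ on an arbitrary prescribed graph.

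Several of our tools come from elsewhere. The way we charge for stretching a graph is a node version of the \emph{moving cuts} with which Haeupler, Wajc and Zuzic~\cite{HWZ} characterize communication times in arbitrary networks. Metrics with small balls are the spreading metrics of~\cite{ENRS}, used for eigenvalue bounds in~\cite{KLPT}. We also use multiplicative length updates~\cite{GargKonemann}, the random partitions of~\cite{CKR,MendelNaor}, and Duarte's solution of an inverse eigenvalue problem for trees~\cite{Duarte}. The main new ingredients are a mean-square decay bound for matrix polynomials in any reweighted metric (Theorem~\ref{thm:decay}), matrices that mix uniformly on an arbitrary tree (Proposition~\ref{prop:tree}), and a packing argument that turns them into hard instances.

\subsection{Outline}
Section~\ref{sec:review} recalls stochastic probing and fixes the error criterion. Section~\ref{sec:method} introduces the crowding number and the new coloring, and bounds the variance. Section~\ref{sec:lower} proves the lower bounds and compares them with the upper bounds. Planar graphs and expanders are treated in Section~\ref{sec:cases}, and Section~\ref{sec:conclusions} lists what remains open.

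\subsection{Notation}
Throughout, $G=(V,E)$ is an undirected graph with $V=\{1,\dots,n\}$. We write $\Sym(G)$ for the set of real symmetric matrices $A$ with $\|A\|_2\le1$ and $[A]_{ij}=0$ for all distinct nonadjacent $i,j$. The error of best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $k$ is $E_k(f)$. The set $\mathcal P_k$ consists of the real polynomials of degree at most $k$ with $|p|\le1$ on $[-1,1]$. The symbol $\log$ denotes the logarithm to base $2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless parameters appear as subscripts, and they never depend on $G$.

\section{Review of basic methods}\label{sec:review}

\subsection{Probing methods}
Let $\col:V\to\{1,\dots,m\}$ be a coloring and let $X_1,\dots,X_n$ be independent Rademacher variables. Stochastic probing with one vector per color is the estimator
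\begin{equation}\label{eq:probing}
\T(B)=\sum_{r=1}^m\vec w_r^TB\vec w_r,\qquad \vec w_r=\sum_{\col(i)=r}X_i\vec e_i .
\end{equation}
For symmetric $B$ it is unbiased, and by~\cite[Section~3.2]{FRS}
\begin{equation}\label{eq:variance}
\Var[\T(B)]=2\sum_{\substack{i\ne j\\ \col(i)=\col(j)}}[B]_{ij}^2 .
\end{equation}
The usual choice is a distance-$d$ coloring, in which distinct nodes at graph distance at most $d$ have different colors.

\subsection{Linear estimators}
We compare~\eqref{eq:probing} with the following larger family.

\begin{definition}
A \emph{linear estimator of cost $m\ge1$} is a map $\T(B)=\sum_{r=1}^m\vec u_r^TB\vec v_r$ with random vectors $\vec u_r,\vec v_r\in\R^n$. Its error on a class $\mathcal F$ of functions is
\[
\err(\T,\mathcal F)=\sup_{f\in\mathcal F}\ \sup_{A\in\Sym(G)}\Big(\E\big[\,|\T(f(A))-\trace(f(A))|^2\big]\Big)^{1/2}.
\]
\end{definition}

The joint distribution of the vectors is arbitrary. It may depend on $G$ and $\mathcal F$, but not on $A$, and the estimator may be biased. This includes Hutchinson's estimator, deterministic and hierarchical probing, and stochastic probing with any prescribed numbers of samples per color.

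For $\alpha\ge1$ and $0<q<1$ we consider the classes
\[
\Hol_\alpha=\{f:E_k(f)\le(k+1)^{-\alpha}\text{ for all }k\ge0\},\qquad
\An_q=\{f:E_k(f)\le q^k\text{ for all }k\ge0\}.
\]
By Jackson's theorem, a function with Lipschitz constant $1$ lies in $C\Hol_1$, and a function with H\"older smoothness $\alpha$ lies in a multiple of $\Hol_\alpha$. By Bernstein's theorem~\cite[Theorem~8.2]{Trefethen}, if $f$ is analytic and $|f|\le K$ in the ellipse with foci $\pm1$ and semiminor axis $(q^{-1}-q)/2$, then
\begin{equation}\label{eq:bernstein}
E_k(f)\le 2Kq^{k+1}/(1-q).
\end{equation}

\section{Reweighted stochastic probing}\label{sec:method}

\subsection{The crowding number}
A \emph{length function} assigns a positive integer $\ell_v$ to each node $v$. It gives the edge $\{u,v\}$ the length $(\ell_u+\ell_v)/2$. We write $\dist_\ell$ for the resulting shortest path metric and $B_\ell(z,d)$ for its closed balls. For $U\subseteq V$ put
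\[
\ell(U)=\sum_{v\in U}\ell_v,\qquad \xi_\ell(U)=\sum_{v\in U}(\ell_v-1).
\]
We call $\xi_\ell(U)$ the \emph{excess} of $U$. The choice $\ell\equiv1$ gives the graph distance. Two facts will be used repeatedly. A walk with $h$ steps has length at most $h$ plus the sum of $\ell_v-1$ over its positions. A path $P$ with at least one edge has length at least $\ell(P)/2$.

\begin{definition}
Let $d,N$ be positive integers. A node $z$ is \emph{$(d,N)$-crowded} for $\ell$ if $|B_\ell(z,d)|>N$. The \emph{crowding number} of $G$ is
\[
\Lambda(d,N)=\Lambda_G(d,N)=\min_\ell\Big(\xi_\ell(V)+\#\{z: z\text{ is $(d,N)$-crowded for }\ell\}\Big).
\]
We also set
\[
\Phi_\alpha(N)=\max_{d\ge1}\,d^{-\alpha}\sqrt{\Lambda(d,N)},\qquad
\Theta_q(N)=\max_{d\ge1}\,q^{d}\sqrt{\Lambda(d,N)}.
\]
\end{definition}

The crowding number is at most $n$, nondecreasing in $d$ and nonincreasing in $N$. It vanishes exactly when all ordinary balls of radius $d$ have at most $N$ nodes, which is the situation in which the greedy distance-$d$ coloring is guaranteed to need at most $N$ colors. Unlike the number of colors, it is stable under the addition of a few nodes.

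\begin{lemma}\label{lem:basic}
\phantom{a}
\begin{enumerate}
\item For $S\subseteq V$ we have $\Lambda_G(d,N)\le\Lambda_{G-S}(d,N)+2d|S|$.
\item For $\alpha\ge1$, the maximum defining $\Phi_\alpha(N)$ is attained at some $d\le2N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), give the nodes of $S$ the length $2d$. Every edge meeting $S$ is then longer than $d$.

For (2), take $\ell$ optimal for $\Lambda(N,N)$, and let $S$ consist of the crowded nodes and the nodes with $\ell_v\ge2$. Then $|S|\le\Lambda(N,N)$. Every component of $G-S$ has at most $N$ nodes, since otherwise its nodes would be crowded. By (1), $\Lambda(d,N)\le2d\Lambda(N,N)$ for all $d$. For $d\ge2N^2$ this gives
\[
d^{-2\alpha}\Lambda(d,N)\le2d^{-\alpha}\Lambda(N,N)\le N^{-2\alpha}\Lambda(N,N).\qedhere
\]
\end{proof}

\subsection{Description of the method}
Algorithm~\ref{alg:coloring} grows one truncated ball around each node for each dyadic radius $d$. When a ball is too large, it charges the nodes through which the ball was reached. A node doubles its length each time it has accumulated a further charge of $d$.

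\begin{algorithm}[ht]
\caption{Reweighted coloring}\label{alg:coloring}
\begin{algorithmic}[1]
\Require A graph $G$ and a power of two $N\ge2$. Set $J=3\log N+5$ and $m=8NJ$.
\For{each of the $J$ scales $d=1,2,4,\dots,16N^3$}
\State Set $y_v=0$ for all $v$. Throughout, let $\ell_v=2^{\lfloor y_v/d\rfloor}$.
\For{each $z\in V$}
\State Grow a $\dist_\ell$-shortest path tree from $z$ until it has $2N$ nodes or exhausts $B_\ell(z,d)$.
\State Let $\Gamma_d(z)$ be its set of nodes.
\If{$|\Gamma_d(z)|=2N$}
\State Mark $z$ at scale $d$.
\State Add to each $y_v$ the fraction $\varphi_v$ of the $2N$ tree paths from $z$ that contain $v$.
\EndIf
\EndFor
\EndFor
\State Let $\Gamma(z)=\bigcup_d\Gamma_d(z)$. Say that $i\ne j$ \emph{conflict} if $j\in\Gamma(i)$ or $i\in\Gamma(j)$.
\State Order $V$ so that each node conflicts with fewer than $m/2$ earlier nodes.
\State In this order, give each node a color drawn uniformly from those in $\{1,\dots,m\}$ that are not used by an earlier conflicting node.
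\end{algorithmic}
\end{algorithm}

The required order exists. Any $n'$ nodes span fewer than $2NJn'$ conflicts, so one of them has fewer than $4NJ=m/2$ conflicts within the set. Place it last and repeat. We denote by $\T_N$ the estimator~\eqref{eq:probing} for this random coloring, with signs independent of the coloring. It is unbiased and has cost $m=\O(N\log N)$.

\begin{remark}\label{rem:time}
Let $\gamma\ge1$ bound the ratio of edges to nodes in every subgraph of $G$, so that $\gamma=3$ works for planar graphs. Algorithm~\ref{alg:coloring} can be implemented with $\O(\gamma nN\log^2N)$ operations, whatever the maximum degree.

To see this, keep each adjacency list bucketed by length. At each scale a length changes $\O(\log N)$ times, by~\eqref{eq:load} below, so maintaining the lists costs $\O(|E|\log N)$. Run Dijkstra's algorithm with only the shortest unexamined edge of each reached node in the heap. Each extraction reaches a new node or discards an edge between two reached nodes. A search therefore takes $\O(\gamma N)$ heap operations. The final coloring takes $\O(nm)$ operations.
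\end{remark}

Let $M_d$ be the number of nodes marked at scale $d$. It approximates the crowding number.

\begin{proposition}\label{prop:marks}
At the end of scale $d$, the length function satisfies $\xi_\ell(V)\le4M_d$, and every unmarked $z$ satisfies $B_\ell(z,d)\subseteq\Gamma_d(z)$. Moreover,
\[
\tfrac15\Lambda(d,2N)\le M_d\le2\log(8d)\,\Lambda(2d,N).
\]
\end{proposition}

\begin{proof}
For unmarked $z$, the set $\Gamma_d(z)$ was the whole ball when $z$ was processed, and balls only shrink afterwards.

When $z$ is marked, each tree path $P$ from $z$ has $\ell(P)\le2d$. This includes the trivial path, which is contained in the others. Hence $\sum_v\ell_v\varphi_v\le2d$. Since $2^x-1\le x$ on $[0,1]$, the potential $\sum_v(2^{y_v/d}-1)$ grows by at most $\sum_v2\ell_v\varphi_v/d\le4$. The potential bounds $\xi_\ell(V)$, so $\xi_\ell(V)\le4M_d$. Only marked nodes can be $(d,2N)$-crowded, and thus $\Lambda(d,2N)\le5M_d$.

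A node is charged only while $\ell_v\le2d$, that is, while $y_v<d\log(4d)$. Therefore
\begin{equation}\label{eq:load}
y_v\le d\log(8d)
\end{equation}
at all times. Let $\ell^*$ be optimal for $\Lambda(2d,N)$, with set of crowded nodes $Y^*$. If $z\notin Y^*$ is marked, at least half of the nodes of $\Gamma_d(z)$ lie outside $B_{\ell^*}(z,2d)$. The tree paths to them have at most $d$ edges, so each has $\ell^*$-excess greater than $d$. This step thus adds at least $d/2$ to $\sum_vy_v(\ell^*_v-1)$. By~\eqref{eq:load},
\[
(M_d-|Y^*|)\,d/2\le d\log(8d)\,\xi_{\ell^*}(V),
\]
which gives the upper bound on $M_d$.
\end{proof}

\subsection{Mean-square decay in a reweighted metric}
The entries of $p(A)$ vanish beyond graph distance $\deg p$. This is false for $\dist_\ell$, but we show that the sum of the squared distant entries is controlled by the excess.

\begin{lemma}\label{lem:delete}
Let $A\in\Sym(G)$, $k\ge1$ and $p\in\mathcal P_k$. Let $A'$ arise from $A$ by setting the rows and columns in $H\subseteq V$ to zero. Then $\|p(A)-p(A')\|_F^2\le8k|H|$.
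\end{lemma}

\begin{proof}
Let $\vec x$ be orthogonal to $A^t\vec e_v$ for all $v\in H$ and $0\le t\le k$. Then $A^t\vec x$ vanishes on $H$ for $t\le k$, and by induction $(A')^t\vec x=A^t\vec x$. So $p(A)-p(A')$ has rank at most $(k+1)|H|\le2k|H|$. Its spectral norm is at most $2$.
\end{proof}

\begin{theorem}\label{thm:decay}
Let $\ell$ be a length function, $N\ge2$, and let $Y\subseteq V$ contain all $(d,N)$-crowded nodes. For $A\in\Sym(G)$, $k\ge1$ and $p\in\mathcal P_k$,
\[
\sum_{i\notin Y}\ \sum_{j\notin B_\ell(i,d)}[p(A)]_{ij}^2\le
\begin{cases}
8k\,\xi_\ell(V)&\text{if }d\ge\min\{k,N\},\\
16\,\xi_\ell(V)&\text{if }d\ge16k\lceil\log N\rceil.
\end{cases}
\]
\end{theorem}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:delete} with $H=\{v:\ell_v\ge2\}$, so that $|H|\le\xi_\ell(V)$. It suffices to show that row $i\notin Y$ of $p(A')$ is supported in $B_\ell(i,d)$. A nonzero off-diagonal entry $(i,j)$ requires a path with at most $k$ edges in $G-H$. If $k\le d$ we are done. If $d\ge N$, the whole component of $i$ in $G-H$ lies in $B_\ell(i,d)$, since otherwise this ball would contain $d+1>N$ nodes of a shortest path.

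For the second bound, take $H=\{v:\ell_v>2k\}$. Then $|H|\le\xi_\ell(V)/(2k)$, so $\|p(A)-p(A')\|_F^2\le4\xi_\ell(V)$. By the triangle inequality it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{i\notin Y}R_i\le4\xi_\ell(V),\qquad\text{where }R_i=\sum_{j\notin B_\ell(i,d)}[p(A')]_{ij}^2 .
\end{equation}

We first show that, for $K\subseteq V$ and $U=\{v:\dist_\ell(v,K)\le4k\}$,
\begin{equation}\label{eq:leak}
\sum_{i\in K}\sum_{j\notin U}[p(A')]_{ij}^2\le2\xi_\ell(U).
\end{equation}
Form the directed graph on $V\times\{0,\dots,k\}$ with an arc $(u,t)\to(v,t+1)$ whenever $[A']_{uv}\ne0$. Give $(v,t)$ the weight $\ell_v-1$ if $v\in U$, and zero otherwise. The total weight is at most $2k\xi_\ell(U)$.

Follow a path from $K\times\{0\}$ to $(V\setminus U)\times\{0,\dots,k\}$ until its distance from $K$ first exceeds $2k$. Each step has length at most $2k$, so this initial segment stays in $U$. It has at most $k$ steps and length greater than $2k$, hence weight greater than $k$. There are thus at most $2\xi_\ell(U)$ node-disjoint paths of this kind. By Menger's theorem, some set $\Sigma$ of at most $2\xi_\ell(U)$ pairs $(v,s)$ meets all of them.

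Write $p(x)=\sum_ta_tx^t$, expand the powers of $A'$ into paths, and split each path at its first visit to $\Sigma$. For $i\in K$ and $j\notin U$ we obtain
\[
[p(A')]_{ij}=\sum_{(v,s)\in\Sigma}\omega_i(v,s)\sum_{t=s}^ka_t[(A')^{t-s}]_{vj},
\]
where $\omega_i(v,s)$ collects the paths from $(i,0)$ that first meet $\Sigma$ at $(v,s)$. This block of $p(A')$ therefore has rank at most $|\Sigma|$. Its spectral norm is at most $1$, and~\eqref{eq:leak} follows.

We apply~\eqref{eq:leak} to random sets chosen as in~\cite{CKR,MendelNaor}. Let $L=\lceil\log N\rceil$. Draw a uniformly random ordering of $V$ and an independent uniform $\tau\in\{1,\dots,L\}$, and put $\rho=(8\tau-4)k$. Let $K_z$ be the set of $i\notin Y$ such that $z$ is the first node of $B_\ell(i,\rho+4k)$ and $z\in B_\ell(i,\rho-4k)$. Let $U_z$ be the set of nodes within distance $4k$ of $K_z$.

If $u$ is within distance $4k$ of $i\in K_z$, then $z\in B_\ell(u,\rho)\subseteq B_\ell(i,\rho+4k)$, so $z$ is the first node of $B_\ell(u,\rho)$. Hence the sets $U_z$ are disjoint. Also $U_z\subseteq B_\ell(z,\rho)\subseteq B_\ell(i,d)$ for every $i\in K_z$, because $2\rho\le d$. By~\eqref{eq:leak},
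\[
\sum_z\sum_{i\in K_z}R_i\le2\xi_\ell(V)
\]
for every outcome. A node $i\notin Y$ belongs to some $K_z$ with probability
\[
\frac1L\sum_{\tau=1}^L\frac{|B_\ell(i,8k(\tau-1))|}{|B_\ell(i,8k\tau)|}\ge|B_\ell(i,8kL)|^{-1/L}\ge N^{-1/L}\ge\frac12,
\]
by the inequality of arithmetic and geometric means. Taking expectations proves~\eqref{eq:goal}.
\end{proof}

\subsection{Variance of the reweighted probing estimator}
For $k\ge1$ define
\[
\mu_k=\min\Big\{\min_{d\ge\min\{k,2N\}}33kM_d,\ \min_{d\ge16k\log(2N)}65M_d\Big\},
\]
where $d$ runs over the scales of Algorithm~\ref{alg:coloring} and an empty minimum is $\infty$. These numbers are available before any quadratic form is evaluated, so the first bound below is a computable a priori estimate.

\begin{theorem}\label{thm:upper}
Let $G$ be any graph and $N\ge2$ a power of two. For $A\in\Sym(G)$ and continuous $f$,
\begin{equation}\label{eq:apriori}
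\Var[\T_N(f(A))]^{1/2}\le\frac4{\sqrt m}\sum_{k=1,2,4,\dots}E_{\lfloor k/2\rfloor}(f)\sqrt{\mu_k}.
\end{equation}
Consequently, for all $\alpha\ge1$ and $0<q<1$,
\[
\err(\T_N,\Hol_\alpha)\le C_\alpha(\log N)^{\alpha+1}\,\frac{\Phi_\alpha(N)}{\sqrt N},
\qquad
\err(\T_N,\An_q)\le C_q\,\frac{\Theta_{q^{1/8}}(N)}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Define a seminorm by $|B|_\Gamma^2=\sum_i\sum_{j\notin\Gamma(i)}[B]_{ij}^2$. Conflicting nodes never share a color. Any other two nodes share one with probability at most $2/m$, since the later node chooses among at least $m/2$ colors. The estimator is unbiased for each coloring, so~\eqref{eq:variance} gives
\[
\Var[\T_N(B)]\le\frac4m|B|_\Gamma^2 .
\]

Let $p\in\mathcal P_k$. At scale $d$, the marked rows contribute at most $M_d$ to $|p(A)|_\Gamma^2$. For the other rows we use Proposition~\ref{prop:marks} and Theorem~\ref{thm:decay}, with $2N$ in place of $N$ and the marked nodes as $Y$. This shows $|p(A)|_\Gamma^2\le\mu_k$.

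Let $p_k$ be the best approximation of $f$ of degree at most $k$. Then
\[
f=p_0+\sum_{k=1,2,4,\dots}(p_k-p_{\lfloor k/2\rfloor}),
\]
and the term with index $k$ lies in $2E_{\lfloor k/2\rfloor}(f)\,\mathcal P_k$. Since $|p_0(A)|_\Gamma=0$, we obtain~\eqref{eq:apriori}.

Now let $f\in\Hol_\alpha$, so that $E_{\lfloor k/2\rfloor}(f)\le(k/2)^{-\alpha}$. By Proposition~\ref{prop:marks}, every scale satisfies
\[
M_d\le C(2d)^{2\alpha}\Phi_\alpha(N)^2\log N .
\]
For $k\le N^2$ there is a scale with $16k\log(2N)\le d\le64k\log N$. Each of these $2\log N+1$ terms of the sum in~\eqref{eq:apriori} is therefore at most $C_\alpha(\log N)^{\alpha+1/2}\Phi_\alpha(N)$. For $k>N^2$ we use $\mu_k\le33kM_{2N}$. Since $\alpha\ge1$, these terms add up to at most
\[
C_\alpha\sqrt{\log N}\,\Phi_\alpha(N)\,N^\alpha\sum_{k=2N^2,4N^2,\dots}k^{1/2-\alpha}\le C_\alpha\sqrt{\log N}\,\Phi_\alpha(N).
\]
Together with $m\ge N\log N$, this proves the bound for $\Hol_\alpha$.

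For $f\in\An_q$ we use the scale $\min\{k,2N\}$. It gives
\[
\mu_k\le66k\log(8k)\,\Lambda(2k,N)\le66k\log(8k)\,q^{-k/2}\,\Theta_{q^{1/8}}(N)^2 .
\]
Since $E_{\lfloor k/2\rfloor}(f)\le q^{(k-1)/2}$, the sum in~\eqref{eq:apriori} is at most $C_q\Theta_{q^{1/8}}(N)$.
\end{proof}

\section{Lower bounds for linear estimators}\label{sec:lower}

The hard instances will be direct sums of matrices supported on disjoint subtrees of $G$. The hard function will be
\[
f_t(x)=\cos(tx)+\sin(tx).
\]

\subsection{Uniform mixing on trees}
We have no control over the shape of the subtrees that $G$ contains. The next result shows that the shape does not matter.

\begin{proposition}\label{prop:tree}
There are absolute constants $c_1,C_1>0$ with the following property. For every tree $T$ with $h$ nodes and every $t\ge C_1h$, there is a random matrix $A\in\Sym(T)$ such that
\[
\E\big[[f_t(A)]_{ij}^2\big]\ge c_1/h\qquad\text{for all }i\ne j .
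\]
\end{proposition}

The order $1/h$ is the largest possible, because the rows of $f_t(A)$ have norm at most $\sqrt2$. The proof needs three lemmas. The first is a form of Duarte's theorem~\cite{Duarte}, and we include its short proof.

\begin{lemma}\label{lem:duarte}
Let $o$ be a node of a tree $T$, and let $F$ be a union of components of $T-o$ with $h$ nodes in total. Let $s_1,\dots,s_h\in\R$ be distinct and let $w_1,\dots,w_h>0$. Then there are a symmetric matrix $A_F$ whose graph is contained in $F$ and a vector $\vec g$ supported on the neighbors of $o$ in $F$, such that $A_F$ has orthonormal eigenvectors $\vec u_r$ with eigenvalues $s_r$ and $\vec g^T\vec u_r=\sqrt{w_r}$.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being empty. If $F$ is disconnected, distribute the pairs $(s_r,w_r)$ among its components. Otherwise let $v$ be the neighbor of $o$ in $F$, put $w=\sum_rw_r$, and consider $\psi(z)=\sum_r(w_r/w)/(z-s_r)$. This function has $h-1$ real zeros $s_r'$, at which $\psi'<0$. Hence
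\[
\frac1{\psi(z)}=z-a-\sum_{r=1}^{h-1}\frac{w_r'}{z-s_r'},\qquad a\in\R,\quad w_r'>0 .
\]
Apply the induction hypothesis to the forest $F-v$, attached to $v$, with the data $(s_r',w_r')$. Border the resulting matrix with the resulting vector and the diagonal entry $a$ to obtain $A_F$. By the Schur complement formula, $[(zI-A_F)^{-1}]_{vv}=\psi(z)$. So the $h$ poles $s_r$ are the eigenvalues of $A_F$, and we may choose $[\vec u_r]_v=\sqrt{w_r/w}$. Take $\vec g=\sqrt w\,\vec e_v$.
\end{proof}

The second lemma supplies the eigenvalues. Consecutive integers would lose a factor $\log h$ near the ends of the spectrum, so we thin them out there.

\begin{lemma}\label{lem:taper}
For every $h\ge1$ there is a set $S_h\subset\Z\cap[-h,h]$ with $h$ elements such that
\[
\Big|\sum_{s\in S_h,\ |x-s|\ge1/2}\frac1{x-s}\Big|\le20\qquad\text{for all }x\in\R .
\]
\end{lemma}

\begin{proof}
Let $g(u)=\max\{1-|u|/h,0\}$ and $I(x)=\int_{-\infty}^xg(u)\,du$. The function $I$ is $1$-Lipschitz and increases from $0$ to $h$. Put
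\[
S_h=\{s\in\Z:\lfloor I(s)\rfloor>\lfloor I(s-1)\rfloor\}.
\]
This set has $h$ elements, and its counting function $\lfloor I(\lfloor x\rfloor)\rfloor$ differs from $I(x)$ by at most $2$. The kernel equal to $1/u$ for $|u|\ge\frac12$, and to zero otherwise, has total variation $8$. By integration by parts, the sum therefore differs by at most $16$ from
\[
\int_{1/2}^\infty\frac{g(x-u)-g(x+u)}u\,du .
\]
The integrand is bounded in modulus by $2/h$ and vanishes outside a set of measure $2h$.
\end{proof}

The third lemma is an inequality of Ingham type~\cite{Ingham}. For a symmetric matrix $M$ with spectral projectors $\Pi_\lambda$, write
\[
\pi_{ij}(M)=\sum_\lambda[\Pi_\lambda]_{ij}^2 .
\]
These are the entries of the average mixing matrix of $M$; see~\cite{Godsil}.

\begin{lemma}\label{lem:ingham}
Let $\theta$ have the density $\max\{1-|\theta|,0\}$. If the distinct eigenvalues of $M$ are at least $6/t$ apart, then $\E\big[[f_t(\theta M)]_{ij}^2\big]\ge\pi_{ij}(M)/2$.
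\end{lemma}

\begin{proof}
By the symmetry of $\theta$, with $y=t(\lambda-\lambda')$,
\[
\E[f_t(\theta\lambda)f_t(\theta\lambda')]=\E[\cos(\theta y)]=\frac{\sin^2(y/2)}{(y/2)^2}.
\]
The matrix of these numbers, indexed by the distinct eigenvalues, has unit diagonal. Its off-diagonal row sums are at most $2\sum_{r\ge1}4/(6r)^2<\frac12$, so its smallest eigenvalue is at least $\frac12$. Evaluate its quadratic form at the vector $([\Pi_\lambda]_{ij})_\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Fix a node $o$ and divide the components of $T-o$ into two forests $F_1,F_2$, one of which may be empty. We first treat the pairs in $F_1\times F_2$ and the pairs containing $o$.

For $\nu=1,2$, apply Lemma~\ref{lem:duarte} to $F_\nu$, with the eigenvalues $S_{|F_\nu|}$ and all weights equal to $h$. Denote the results by $A_\nu$, $\vec g_\nu$ and $\vec u^\nu_a$, $a\in S_{|F_\nu|}$. Let $\sigma_1,\sigma_2$ be independent and uniform on $\{1,\dots,4h\}$, and set
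\[
M=\begin{bmatrix}0&\vec g_1^T&\vec g_2^T\\ \vec g_1&A_1+\sigma_1I&0\\ \vec g_2&0&A_2+\sigma_2I\end{bmatrix},
\]
where the first index is $o$. The graph of $M$ is contained in $T$, and $\|M\|_2\le6h$.

Let $S\subset\Z$ be the union of the two shifted spectra, and let $n_s\in\{1,2\}$ count how many of them contain $s$. Each coincidence $a+\sigma_1=a'+\sigma_2=s$ gives the eigenvector $(\vec u^1_a-\vec u^2_{a'})/\sqrt2$ of $M$ with eigenvalue $s$, where vectors are extended by zeros. The remaining $|S|+1$ eigenvalues are the zeros of
\[
\chi(\lambda)=\lambda-h\sum_{s\in S}\frac{n_s}{\lambda-s},
\]
one in each component of $\R\setminus S$.

Suppose that a zero $\lambda$ satisfies $|\lambda-s|<\frac12$ for some $s\in S$. Lemma~\ref{lem:taper}, applied to both spectra, gives
\[
\frac1{|\lambda-s|}\le\frac{|\lambda|}h+40\le46 .
\]
Hence every zero has distance at least $1/46$ from $S$. It follows that the eigenvalues of $M$ are simple and at least $1/46$ apart.

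Let $i\in F_1$ and $j\in F_2$. Since $|a-a'|\le h$, a given coincidence has probability at least $3h/(4h)^2\ge1/(8h)$. The vectors $\vec u^\nu_a$ do not depend on the shifts, so
\[
\E[\pi_{ij}(M)]\ge\frac1{8h}\sum_{a,a'}\frac14[\vec u^1_a]_i^2\,[\vec u^2_{a'}]_j^2=\frac1{32h}.
\]

Next let $i\ne o$. We have $[(zI-M)^{-1}]_{oo}=1/\chi(z)$. The unit eigenvector $\vec v$ of a zero $\lambda$ therefore satisfies
\[
[\vec v]_o^{-2}=\chi'(\lambda)=1+h\sum_{s\in S}\frac{n_s}{(\lambda-s)^2}\le Ch .
\]
The squared $i$th entries of the eigenvectors that come from coincidences add up to at most $\frac12$. Those of the other eigenvectors add up to at least $\frac12$. Hence $\pi_{io}(M)\ge c/h$.

Put $C_1=6\cdot46\cdot6$ and $A=\theta M/(6h)\in\Sym(T)$, with $\theta$ independent of the shifts. Lemma~\ref{lem:ingham} gives $\E[[f_t(A)]_{ij}^2]\ge c_0/h$ for both kinds of pairs, with an absolute constant $c_0$.

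We now prove the proposition by induction on $h$, with $c_1=c_0/4$. For $h=1$ there is nothing to show. Otherwise choose $o$ so that all components of $T-o$ have at most $h/2$ nodes. With probability $\frac12$, assign these components independently and uniformly to $F_1$ or $F_2$ and use the construction above. This contributes at least $c_0/(4h)$ for every pair that is not contained in one component. With probability $\frac12$, use the direct sum of a zero at $o$ and the random matrices given by induction on the components. This contributes at least $\frac12c_1/(h/2)=c_1/h$ for every other pair.
\end{proof}

\subsection{From trees to arbitrary graphs}
The subtrees that we would like to use may overlap. Overlaps can be resolved if several unknowns belong to each site.

\begin{definition}
The graph $G$ has \emph{block size $b$} if $V$ can be partitioned into groups of at least $b$ nodes, such that the nodes of each group have the same closed neighborhood.
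\end{definition}

Every graph has block size $1$, and block size $b$ implies every smaller block size. Replacing the diagonal and the nonzero entries of an arbitrary pattern by dense $b\times b$ blocks gives block size $b$.

\begin{theorem}\label{thm:single}
Let $G$ have block size $b$, let $d\ge1$ be an integer and put $t=24C_1d$. Every linear estimator $\T$ of cost $m$ satisfies
\[
\err(\T,\{f_t\})^2\ge c\,\frac{\Lambda(d,576bm)}{bm\,d^{1/b}} .
\]
\end{theorem}

\begin{proof}
Write $e=\err(\T,\{f_t\})$, which we may assume to be finite. For symmetric $B$ we have $\T(B)-\trace(B)=\trace(ZB)$, where $Z$ is a random symmetric matrix and $Z+I$ has rank at most $r=2m$. For nonempty $U\subseteq V$ define
\[
\omega(U)=\sum_{\substack{i,j\in U\\ i\ne j}}\E[[Z]_{ij}^2],\qquad
\delta(U)=\sum_{i\in U}\E[[Z]_{ii}^2],\qquad
\gain(U)=\frac{\omega(U)}{|U|}+\frac{\delta(U)}r .
\]

\emph{Step 1: disjoint connected sets have small total gain.} Let $U_1,U_2,\dots$ be disjoint connected subsets of $G$ with at most $24d$ nodes each. We claim that
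\begin{equation}\label{eq:total}
\sum_a\gain(U_a)\le Ce^2 .
\end{equation}
All random matrices below are independent of $Z$. If $A$ is diagonal with independent entries, uniform on $\{0,-\pi/(2t)\}$, then $f_t(A)$ is a diagonal matrix of random signs. Thus $\delta(V)\le e^2$.

Next, let $A$ be the direct sum of the matrices from Proposition~\ref{prop:tree} on spanning trees of the $U_a$, extended by zero. Let $D$ be an independent diagonal matrix of random signs. Then $DAD\in\Sym(G)$ and $f_t(DAD)=Df_t(A)D$. The products $[D]_{ii}[D]_{jj}$, $i<j$, are orthonormal and have mean zero. Therefore
\[
e^2\ge2\sum_{i\ne j}\E[[Z]_{ij}^2]\,\E[[f_t(A)]_{ij}^2]\ge2c_1\sum_a\frac{\omega(U_a)}{|U_a|},
\]
and~\eqref{eq:total} follows.

\emph{Step 2: the rank constraint.} If $u=|U|\ge36r$, then
\begin{equation}\label{eq:rank}
\frac{\omega(U)}{u^2}+\frac{\delta(U)}{ru}\ge\frac1{32r}.
\end{equation}
It suffices to prove this for each realization of $Z$. If $|[Z]_{ii}|>\frac12$ for at least half of the $i\in U$, the second term is at least $1/(8r)$. Otherwise $Z+I$ has a principal submatrix $X$ within $U$, of order $u'\ge u/2\ge18r$, with diagonal entries in $[\frac12,\frac32]$. Since $\|X\|_F^2\ge\trace(X)^2/r$, its squared off-diagonal entries add up to at least
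\[
\frac{u'^2}{4r}-\frac{9u'}4\ge\frac{u'^2}{8r}\ge\frac{u^2}{32r}.
\]

\emph{Step 3: a greedy packing.} After splitting large groups, we may assume that all groups have between $b$ and $2b$ members. Let $G_0$ be the graph whose nodes are the groups, two groups being adjacent if their members are. This is well defined, because either all or none of the edges between two groups are present.

We construct a length function on $G_0$. Let $\beta=\lceil(25d)^{1/b}\rceil$, and let $\ell_v=\beta^{y_v}$, where $y_v$ is the number of \emph{used} members of the group $v$. Initially no member is used. If $\ell_v\le24d$, then $y_v<b$, and we let $\hat v$ be the first unused member of $v$. For a set $U$ of such groups, write $\hat U=\{\hat v:v\in U\}$.

Call a nonempty connected subset $U$ of $G_0$ \emph{admissible} if
\[
\ell(U)\le24d\qquad\text{and}\qquad\gain(\hat U)\ge\frac{\ell(U)}{24^2\cdot32\,r}.
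\]
As long as there is an admissible set $U$, declare the nodes of $\hat U$ used. This process terminates. The chosen sets $\hat U$ are disjoint, are connected in $G$, and have at most $24d$ nodes. Each step increases the excess by $(\beta-1)\ell(U)$, and $\beta-1\le25d^{1/b}$. By~\eqref{eq:total}, the total excess $\xi$ of the final length function satisfies
\begin{equation}\label{eq:excess}
\xi\le C\,d^{1/b}\,r\,e^2 .
\end{equation}

\emph{Step 4: at most $\xi$ nodes of $G_0$ remain $(d,144r)$-crowded.} Choose a maximal set of crowded nodes with pairwise distances greater than $2d$. Grow a shortest path forest from these centers up to distance $2d$. Its trees are disjoint and cover all crowded nodes. The tree $W$ with center $z$ contains $B_\ell(z,d)$, so $|W|>144r$. It suffices to show that $\ell(W)>2|W|$ for each tree, since this means $|W|<\xi_\ell(W)$. We suppose that $\ell(W)\le2|W|$ and exhibit an admissible set, which contradicts the termination of Step~3.

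If $|W|<d$, then $\ell(W)\le2d$, and~\eqref{eq:rank} gives $\gain(\hat W)\ge|W|/(32r)\ge\ell(W)/(64r)$. So $W$ is admissible.

If $|W|\ge d$, list $W$ in depth-first preorder from $z$. Cut the list into $\lfloor|W|/d\rfloor\ge|W|/(2d)$ pieces of $d$ consecutive nodes, and discard the remainder. The mean of $\ell(P)$ over the pieces is at most $4d$, so at least half of them have $\ell(P)\le8d$. Let $K$ be the number of these light pieces and $U_0$ their union. Then $u=|U_0|=Kd\ge|W|/4\ge36r$.

Draw light pieces $P$ and $Q$ independently and uniformly. Their union contains any given node of $U_0$ with probability at least $1/K$, and any two given nodes with probability at least $1/K^2$. By~\eqref{eq:rank},
\[
\E\Big[\frac{\omega(\hat P\cup\hat Q)}d+\frac{\delta(\hat P\cup\hat Q)}r\Big]
\ge d\Big(\frac{\omega(\hat U_0)}{u^2}+\frac{\delta(\hat U_0)}{ru}\Big)\ge\frac d{32r}.
\]
Fix $P$ and $Q$ that attain at least this value. Let $U$ consist of $P$, $Q$ and the tree paths from $z$ to the first nodes of $P$ and $Q$.

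In preorder, every ancestor of a node of $P$ either belongs to $P$ or is an ancestor of the first node of $P$. The same holds for $Q$, so $U$ is connected. Each of the two paths has length at most $2d$ and thus adds at most $4d$ to $\ell(U)$. Hence $|U|\le\ell(U)\le24d$ and
\[
\gain(\hat U)\ge\frac1{24}\cdot\frac d{32r}\ge\frac{\ell(U)}{24^2\cdot32\,r}.
\]
So $U$ is admissible.

\emph{Step 5: conclusion.} Step~4 shows that $\Lambda_{G_0}(d,144r)\le2\xi$. Give each node of $G$ the length of its group. Passing from nodes to groups does not increase distances, and groups have at most $2b$ members. Therefore
\[
\Lambda_G(d,288br)\le4b\,\xi .
\]
Inserting~\eqref{eq:excess} and $r=2m$ completes the proof.
\end{proof}

\subsection{Comparison with reweighted probing}
Scaling $f_t$ into our function classes gives the counterpart of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa$ with the following property. Let $G$ have block size $b$, and let $\T$ be a linear estimator of cost at most $N/(576b)$. Then, for $\alpha\ge1$ and $\frac12\le q<1$,
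\[
\err(\T,\Hol_\alpha)\ge c_\alpha\,\frac{\Phi_{\alpha+1/(2b)}(N)}{\sqrt N},
\qquad
\err(\T,\An_q)\ge c_q\,\frac{\Theta_{q^\kappa}(N)}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Fix $d$ and put $t=24C_1d$. Theorem~\ref{thm:single} and the monotonicity of $\Lambda$ give
\[
\err(\T,\{f_t\})\ge c\,d^{-1/(2b)}\sqrt{\Lambda(d,N)/N}.
\]
By Taylor's theorem, $E_k(f_t)\le\sqrt2\min\{1,t^{k+1}/(k+1)!\}$. This is at most $\sqrt2\,2^{-k-1}$ once $k+1\ge6t$. Hence $c_\alpha d^{-\alpha}f_t\in\Hol_\alpha$.

We also have $|f_t(z)|\le\sqrt2\exp(t|\operatorname{Im}z|)$, and $(q^{-1}-q)/2\le2\ln(1/q)$ for $q\ge\frac12$. By~\eqref{eq:bernstein}, $c_qq^{2t}f_t\in\An_q$. Since $d^{-1/(2b)}\ge c_qq^d$, we may take $\kappa=48C_1+1$. Maximizing over $d$ proves both bounds.
\end{proof}

We arrive at the main result. One estimator, which does not depend on the function class, competes with every linear estimator designed for the same graph.

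\begin{theorem}\label{thm:optimal}
Let $N\ge2$ be a power of two, $\alpha\ge1$ and $\frac12\le q<1$. The estimator $\T_N$, of cost $\O(N\log N)$, has the following properties.
\begin{enumerate}
\item If $G$ has block size $\log N$, every linear estimator $\T$ of cost at most $N/(576\log N)$ satisfies
\[
\err(\T_N,\Hol_\alpha)\le C_\alpha(\log N)^{\alpha+1}\err(\T,\Hol_\alpha).
\]
\item For every graph $G$, every linear estimator $\T$ of cost at most $N/576$ satisfies
\begin{align*}
\err(\T_N,\Hol_{\alpha+1/2})&\le C_\alpha(\log N)^{\alpha+3/2}\err(\T,\Hol_\alpha),\\
\err(\T_N,\An_{q^{8\kappa}})&\le C_q\err(\T,\An_q).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
For $b=\log N$, Lemma~\ref{lem:basic} gives
\[
\Phi_{\alpha+1/(2b)}(N)\ge(2N^2)^{-1/(2b)}\Phi_\alpha(N)\ge\Phi_\alpha(N)/3 .
\]
So (1) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Part (2) follows from the same theorems with $b=1$.
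\end{proof}

\begin{remark}
If the maximum in $\Phi_\alpha(N)$ is attained at $d_*$, then $\Phi_{\alpha+1/(2b)}(N)\ge d_*^{-1/(2b)}\Phi_\alpha(N)$. Thus the bounds for $\Hol_\alpha$ agree up to powers of $\log N$ without any block structure whenever $d_*$ is polylogarithmic in $N$. For a fixed block size $b$, the additional loss is $\O(N^{1/b})$.
\end{remark}

\section{A priori bounds in specific cases}\label{sec:cases}

Neither example in this section assumes block structure.

\subsection{Planar graphs}
Balls in planar graphs can grow arbitrarily fast, and the distance-$2$ coloring may already need $n$ colors. Nevertheless, reweighted probing doubles the exponent of the Monte Carlo rate on all of them.

\begin{theorem}\label{thm:planar}
Let $N\ge2$ be a power of two. If $G$ becomes planar after deleting $s$ nodes, then
\[
\err(\T_N,\Hol_1)\le C(\log N)^2\Big(\frac{\sqrt n}N+\sqrt{\frac sN}\,\Big).
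\]
Conversely, for every $n>N$ there is a planar graph with $n$ nodes on which all linear estimators of cost at most $N/576$ satisfy $\err(\T,\Hol_\alpha)\ge c_\alpha\sqrt n/N$ for all $\alpha\ge1$.
\end{theorem}

\begin{proof}
We show that planar graphs satisfy $\Lambda(d,N)\le56d^2n/N$. Lemma~\ref{lem:basic} then gives $\Phi_1(N)^2\le56n/N+2s$ in general, and Theorem~\ref{thm:upper} applies.

We may assume that the planar graph $G$ is connected. Consider its breadth-first layers from some node. For $j\ge0$, let the $j$th slab be the subgraph induced by the layers $2dj,\dots,2dj+4d-1$. Every node lies in at most two slabs, and every ball of radius $d$ lies in some slab. Contracting the earlier layers and deleting the later ones embeds a slab in a planar graph of radius at most $4d$. A planar graph of radius $h$ has treewidth at most $3h+1$ \cite{RobertsonSeymour}. So each slab has a rooted tree decomposition with bags of size at most $12d+2\le14d$.

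In each slab, choose a lowest bag such that the bags in its subtree together contain more than $N$ nodes. Add this bag to a set $S$, discard the nodes of the subtree, and repeat as long as possible. A slab with $n'$ nodes contributes at most $14dn'/N$ nodes to $S$, and their removal splits it into components with at most $N$ nodes. Thus $|S|\le28dn/N$.

A ball of radius $d$ in $G-S$ is connected and lies in a slab, so $\Lambda_{G-S}(d,N)=0$. The claimed bound on $\Lambda(d,N)$ follows from Lemma~\ref{lem:basic}.

For the converse, take $\lfloor n/(N+1)\rfloor$ disjoint stars with $N+1$ nodes each, and add isolated nodes. Each star has positive excess or a $(1,N)$-crowded center. Hence $\Lambda(1,N)\ge\lfloor n/(N+1)\rfloor$, and Theorem~\ref{thm:lower} applies with $b=1$.
\end{proof}

\begin{remark}
For planar $G$ and a function $f$ with Lipschitz constant $K$ on $[-\|A\|_2,\|A\|_2]$, rescaling gives the root mean square error $\O(K\|A\|_2\sqrt n\,\log^2N/N)$. By Remark~\ref{rem:time}, the coloring costs $\O(nN\log^2N)$ operations. This includes the graph energy $\trace(|A|)$, the test case of~\cite{FRS} to which the sign conditions of that paper do not apply. The rate is unchanged if up to $n/N$ nodes with arbitrary neighborhoods are added, and the algorithm does not need to be told which nodes these are.
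\end{remark}

\subsection{Expanders}
On any graph, Hutchinson's estimator with $m$ Rademacher vectors has error at most $\sqrt{2n/m}$ on $\Hol_\alpha$. On expanders this is nearly the best that a linear estimator can do, even when the degrees are bounded.

\begin{theorem}\label{thm:expander}
Let $0<\eta\le1$, and suppose that every $W\subseteq V$ with $|W|\le n/2$ has at least $\eta|W|$ neighbors outside $W$. If $2\le N\le n/4$ and $\alpha\ge1$, then every linear estimator of cost at most $N/576$ satisfies
\[
\err(\T,\Hol_\alpha)\ge\frac{c_{\alpha,\eta}}{(\log N)^{\alpha+1/2}}\sqrt{\frac nN}.
\]
\end{theorem}

\begin{proof}
Let $d$ be the least integer with $(1+\eta/2)^d>N$. By Theorem~\ref{thm:lower}, it suffices to show that $\Lambda(d,N)\ge\eta n/8$. For an optimal $\ell$, let $S$ consist of the crowded nodes and the nodes with $\ell_v\ge2$. Then $|S|\le\Lambda(d,N)$, and we may assume $|S|\le n/2$.

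In any induced subgraph of $G-S$, balls of radius $d$ have at most $N$ nodes. Around each node there is therefore a ball $B$ of radius less than $d$ that has at most $\eta|B|/2$ outside neighbors in that subgraph. Remove such balls from $G-S$, one after another, until their union $W$ satisfies $n/4\le|W|\le n/2$. Then $W$ has at most $|S|+\eta|W|/2$ outside neighbors in $G$. Expansion gives $|S|\ge\eta|W|/2\ge\eta n/8$.
\end{proof}

\section{Conclusions \& Outlook}\label{sec:conclusions}
The crowding number bounds the worst-case accuracy of linear trace estimators on every sparsity graph from above and below. Up to the losses stated in Theorem~\ref{thm:optimal}, nothing is gained by going beyond stochastic probing with one vector per color, provided the coloring is built from reweighted metrics.

The main remaining gap is the half order of smoothness for patterns without block structure. It comes from the factor $d^{1/b}$ in~\eqref{eq:excess}, which is the price of making the subtrees disjoint. It is also open how much estimators can gain by choosing their quadratic forms adaptively. Finally, we have not optimized constants or performed numerical experiments. The practical value of Algorithm~\ref{alg:coloring} and of the estimate~\eqref{eq:apriori} remains to be tested.

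\end{document}
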